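\documentclass[pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1 (explicit form)}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\begin{document}

\title{Hardware-efficient learning guarantees from a single clipped average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized measurements reveal many properties of a quantum state, even on a device with little control. The theorem of Van Kirk, Cotler, Huang and Lukin that quantifies this has two forms: a bound for the empirical average, which rests on Bernstein's inequality, and a variance-only bound, which rests on median-of-means estimation. We prove both with one estimator and one tail estimate, invoking neither result. Convexity of the state space supplies a center that works for all states, and clipping the data around this center can only lower the parabola that bounds their exponential moment. The proof takes half a page and gives the variance-only bound with the explicit constant $8/3$.
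\end{abstract}

\maketitle

\textit{Introduction.}
The cost of learning about a quantum system is largely the number of times it must be prepared and measured. Randomized measurements lower this cost by letting one data set serve many observables~\cite{hkp,toolbox}. Van Kirk, Cotler, Huang and Lukin extended the approach to arbitrary experimental controls~\cite{source}. Their main theorem says that $M$ accessible observables can be predicted from a number of measurements proportional to $\log M$ and to a worst-case variance.

Such guarantees are usually obtained in one of two ways. For bounded single-shot estimates, Bernstein's inequality controls the empirical average~\cite{blm,zhao}. When rare outcomes are very large, as in Clifford shadows~\cite{helsen}, one uses a median of means instead~\cite{ny,jvv,fu}. Reference~\cite{source} needs both, one for each form of its theorem. Another method, due to Catoni, truncates each sample and bounds the exponential of the result by a parabola~\cite{catoni09,catoni12,flw}. In the work closest to ours, Zambrano applies it to classical shadows~\cite{zambrano}. His fixed-sample bound assumes a uniform second moment rather than a variance, and does not cover the empirical average.

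Here we obtain both forms of the theorem from one calculation, based on two facts. First, quantum states can be mixed, so the worst-case variance also bounds the second moment about a \emph{fixed} center. This is a case of Walley's variance envelope theorem~\cite{walley,lyz}, and we prove it directly. Second, for variance $v$ and precision $\epsilon$, the parabola in the textbook proof of Bernstein's inequality has its vertex at $-v/\epsilon$, whatever the range of the data. That proof therefore applies unchanged to unbounded data clipped at $\pm v/\epsilon$. The ingredients are due to the authors just named. Our contribution is to fit them together so that no second concentration argument is needed.

\vspace{1mm}
\textit{Measurements with specified controls.}
We use the setting of Ref.~\cite{source}. An $n$-qubit device can implement the unitaries in a set $\V$. In each of $N$ independent rounds it draws $V\in\V$ with density $p$, applies it to a fresh copy of $\rho$, and reads out a string $b\in\{0,1\}^n$. The records $(V_s,b_s)$ follow the law
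\[
P_\rho(V,b)=p(V)\,\langle b|V\rho V^\dagger|b\rangle ,
\]
which is linear in $\rho$. The visible space is the span of the operators $V^\dagger|b\rangle\langle b|V$. A \emph{kernel} for a visible observable $\widetilde O$ is a real function $\K$ with
\[
\widetilde O=\int_{\V}dV\,p(V)\sum_b \K(V,b)\,V^\dagger|b\rangle\langle b|V .
\]
Taking the trace against $\rho$ gives $\E_\rho\K=\tr(\rho\widetilde O)$. Two numbers measure the fluctuations of $\K$:
\begin{align*}
v&=\Var_{\max}[\K]=\max_\rho\Var_\rho[\K],\\
Q&=\sup_{V,b}|\K(V,b)|+\|\widetilde O\|_\infty .
\end{align*}
We allow $Q=\infty$. We assume that $\K$ has finite variance in every state, since otherwise there is nothing to prove. The variance is then a quadratic function on the compact set of states, so its maximum is attained.

\vspace{1mm}
\textit{One estimator for many properties.}
We leave the measurements as they are and clip each value of the kernel before averaging. For $T\ge0$, write $[x]_T$ for the point of $[-T,T]$ nearest to $x$.

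\begin{definition}\label{def:clip}
Let $\sigma$ be a state that maximizes the variance of $\K$. The center of $\K$ is $c=\tr(\sigma\widetilde O)$, and the clipped average at level $T$ is
\[
\hat o=c+\frac1N\sum_{s=1}^N\big[\K(V_s,b_s)-c\big]_T .
\]
\end{definition}

The center does not depend on the unknown state. Since $|\K-c|\le Q$, nothing is clipped when $T\ge Q$, and $\hat o$ is then the ordinary empirical average.

\vspace{1mm}
\textit{Number of measurements.}
Consider observables $O_1,\dots,O_M$ and visible approximations $\widetilde O_i$ with kernels $\K_i$. We attach the index $i$ to all the quantities above.

\begin{theorem}[Ref.~\cite{source}]\label{thm:main}
With high probability, every $\tr(\rho O_i)$ can be predicted to within $\|O_i-\widetilde O_i\|_\infty+\epsilon$ from
\begin{equation}\label{eq:var}
N=\mathcal O\big(\max_i v_i\,\log(M)/\epsilon^2\big)
\end{equation}
randomized measurements. The empirical averages reach this accuracy with probability at least $1-\delta$ once
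\begin{equation}\label{eq:bounded}
N\ge 2\log\!\Big(\frac{2M}{\delta}\Big)\max_i\frac{v_i+\epsilon Q_i/3}{\epsilon^2}.
\end{equation}
\end{theorem}

Equation~\eqref{eq:var} is the form in the main text of Ref.~\cite{source}, and Eq.~\eqref{eq:bounded} is the form in its appendix. The logarithm is misprinted there as $\log(M/(2\delta))$. The proof given there yields $\log(2M/\delta)$, and the printed version is false (Appendix~\ref{app:scope}).

In Appendix~\ref{app:proof} we show that, for clipped averages, $Q_i$ in Eq.~\eqref{eq:bounded} may be replaced by any clipping level
\[
T_i\ge\min\{Q_i,\;v_i/\epsilon\}.
\]
The two entries of this minimum give the two forms of the theorem.

To see why clipping is harmless, consider the parabola $q(x)=x+\epsilon x^2/(2v)$. Its linear term tracks the mean of the data, and its quadratic term pays for their fluctuations. Clipping a large negative value raises the first term but lowers the second. Beyond the vertex $-v/\epsilon$ the second effect wins, so the bias of clipping never has to be estimated.

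\vspace{1mm}
\textit{Applications.}
Two examples show the two regimes. As noted in Appendix~\ref{app:proof}, any pair $(c,v)$ with $\E_\rho(\K-c)^2\le v$ for all $\rho$ may be used with $T=v/\epsilon$.

Suppose first that all qubits are measured along one common axis, chosen uniformly from $X,Y,Z$. The string $X^{\otimes k}$ has a kernel with values $0,\pm3$ and second moment $3$. With $c=0$, $v=3$ and $\epsilon\le1$, the clipping never acts.

Next consider the fidelity with a stabilizer state, measured with random $n$-qubit Clifford unitaries. The shadow kernel reaches the value $2^n$, so Eq.~\eqref{eq:bounded} is exponentially large. However, $\E_\rho(\K-2^{-n})^2\le3$ for all $\rho$~\cite{hkp}, so we may clip at $3/\epsilon$. In both examples, $N\ge8\log(2M/\delta)/\epsilon^2$ measurements suffice for $M$ such targets.

\vspace{1mm}
\textit{Discussion.}
The earlier routes to the whole of Theorem~\ref{thm:main} that we know of prove Bernstein's inequality and then analyze a second estimator. For the median of means, one splits the data into blocks, applies Chebyshev's inequality to each, reduces the median to a count of bad blocks, and bounds a binomial tail~\cite{lm}. For an $M$-estimator, one locates the root of a monotone equation using a second exponential-moment bound~\cite{catoni12,vpz}. For a trimmed mean, one bounds the bias separately~\cite{lm}. Here that second analysis is replaced by one line on mixtures, Eq.~\eqref{eq:mix}, and one sentence on a parabola. The argument also avoids the additive $\log M$ term that arises when every block must contain a measurement.

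The saving concerns the theorem as a whole. Equation~\eqref{eq:bounded} by itself contains Bernstein's inequality for identically distributed variables (Appendix~\ref{app:scope}), and on that case our calculation reduces to the classical one. We also make no claim to the best constant. Feeding our Lemma~\ref{lem:center} into the soft truncation of Ref.~\cite{zambrano} improves $8/3$ to $2$, but the resulting estimator no longer includes the empirical average.

\clearpage
\onecolumngrid
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

Appendix~\ref{app:proof} contains the complete proof. Appendix~\ref{app:scope} justifies our remarks about the statement of the theorem and is not used in the proof.

\section{Predicting many observables with a clipped average}\label{app:proof}

\subsection{A common center for all states}

\begin{lemma}\label{lem:center}
Let $\K$ have center $c$ and worst-case variance $v$. Then $X=\K-c$ satisfies $\E_\rho X^2\le v$ for every state $\rho$.
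\end{lemma}

\begin{proof}
The maximizing state $\sigma$ has $\E_\sigma X=0$ and $\E_\sigma X^2=v$. For $0<t\le1$, the mixture $(1-t)\sigma+t\rho$ is a state, so the variance of $X$ in it is at most $v$:
\begin{equation}\label{eq:mix}
(1-t)\,v+t\,\E_\rho X^2-t^2(\E_\rho X)^2\le v .
\end{equation}
Thus $\E_\rho X^2\le v+t(\E_\rho X)^2$. Let $t\to0$.
\end{proof}

\subsection{The performance guarantee}

\begin{restated}
Fix $\epsilon>0$, $\delta\in(0,1]$ and finite clipping levels $T_i\ge\min\{Q_i,v_i/\epsilon\}$. Let $N$ be a positive integer with
\begin{equation}\label{eq:N}
N\ge2\log\!\Big(\frac{2M}{\delta}\Big)\max_i\frac{v_i+\epsilon T_i/3}{\epsilon^2}.
\end{equation}
Then for every state $\rho$, with probability at least $1-\delta$, the clipped averages satisfy
\[
|\hat o_i-\tr(\rho O_i)|\le\|O_i-\widetilde O_i\|_\infty+\epsilon\qquad\text{for all }1\le i\le M .
\]
\end{restated}

\begin{proof}
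Fix $i$ and drop the index. Put $X=\K-c$, $Y=[X]_T$ and $m=\E_\rho X=\tr(\rho\widetilde O)-c$. If $v=0$, then $X=0$ almost surely by Lemma~\ref{lem:center}, and $\hat o=\tr(\rho\widetilde O)$. Otherwise set
\[
\lambda=\frac{\epsilon}{v+\epsilon T/3},\qquad q(x)=x+\frac{\epsilon x^2}{2v}.
\]
For either sign we have, pointwise,
\begin{equation}\label{eq:key}
e^{\pm\lambda Y}\;\le\;1\pm\lambda Y+\frac{\lambda^2Y^2}{2(1-\lambda T/3)}\;=\;1+\lambda\,q(\pm Y)\;\le\;1+\lambda\,q(\pm X).
\end{equation}
The first step bounds the exponential series by a geometric one, using $k!\ge2\cdot3^{k-2}$ for $k\ge 2$ and $|\lambda Y|\le\lambda T<3$. The second uses $1-\lambda T/3=\lambda v/\epsilon$. For the third, either $T\ge Q$ and $Y=X$, or else $[-T,T]$ contains the vertex $-v/\epsilon$ of $q$, so that clipping moves $\pm X$ toward the vertex without passing it.

By Lemma~\ref{lem:center}, the right side of \eqref{eq:key} has expectation at most $1+\lambda(\pm m+\epsilon/2)\le e^{\lambda(\pm m+\epsilon/2)}$. Let $Y_s$ be the value of $Y$ in round $s$. Markov's inequality and independence give
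\[
\Pr\big[\pm\big(\hat o-\tr(\rho\widetilde O)\big)\ge\epsilon\big]
=\Pr\Big[\prod_{s=1}^N e^{\pm\lambda Y_s}\ge e^{N\lambda(\pm m+\epsilon)}\Big]
\le e^{-N\lambda\epsilon/2}\le\frac{\delta}{2M}.
\]
Sum over the two signs and the $M$ indices, and use $|\tr(\rho\widetilde O_i)-\tr(\rho O_i)|\le\|O_i-\widetilde O_i\|_\infty$.
\end{proof}

\subsection{Recovering the two forms of the theorem}

\textit{The empirical average.} Take $T_i=Q_i$. Nothing is clipped, and \eqref{eq:N} is Eq.~\eqref{eq:bounded}.

\medskip
\textit{The variance-only bound.} Take $T_i=v_i/\epsilon$ and write $v_*=\max_iv_i$. Then \eqref{eq:N} reads
\[
N\ge\frac83\,\frac{v_*}{\epsilon^2}\,\log\frac{2M}{\delta}.
\]
If $v_*>\epsilon^2$, the right side exceeds $1$, so rounding it up at most doubles it. If $v_*\le\epsilon^2$, no measurement is needed, because Lemma~\ref{lem:center} gives $|c_i-\tr(\rho\widetilde O_i)|\le\sqrt{v_i}\le\epsilon$. For fixed $\delta$ and $M\ge2$, this proves Eq.~\eqref{eq:var} at every precision.

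\medskip
\textit{Other centers.} With $T=v/\epsilon$, the proof uses only the conclusion of Lemma~\ref{lem:center}, so any pair $(c,v)$ satisfying it will do. In particular, one need not find the maximizing state. Take $c=\tr(\widetilde O)/2^n$ and mix $\rho$ evenly with the maximally mixed state. This gives
\[
\Var_{\max}[\K]\ge\tfrac12\E_\rho X^2-\tfrac14(\E_\rho X)^2\ge\tfrac14\E_\rho X^2 ,
\]
so this explicit center works with $v=4\Var_{\max}[\K]$.

\section{The scope of the two forms}\label{app:scope}

\begin{observation}
The guarantee for the empirical average fails if $\log(2M/\delta)$ is replaced by $\log(M/(2\delta))$.
\end{observation}

\begin{proof}
Take one maximally mixed qubit, $\V=\{\mathds 1\}$, $M=1$, $O=\widetilde O=Z$ and $\K=(-1)^b$. Then $v=1$ and $Q=2$. For $\epsilon=\frac12$ and $\delta=\frac12e^{-3/32}$, the altered formula gives $N=1$. A single measurement always has error $1>\epsilon$.
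\end{proof}

\begin{observation}
The empirical average does not in general achieve Eq.~\eqref{eq:var}.
\end{observation}

\begin{proof}
Draw $V$ uniformly from $M>4$ distinct unitaries $U_1,\dots,U_M$. Let $\K_i$ equal $\sqrt M$ when $V=U_i$ and $0$ otherwise. This is a kernel for $O_i=\widetilde O_i=\mathds 1/\sqrt M$, with $v_i\le1$. For the index $i$ drawn in the first round, the empirical average is at least $\sqrt M/N$. Whenever $N\le\sqrt M$, its error is therefore at least $1-1/\sqrt M>\frac12$.
\end{proof}

\begin{observation}
The guarantee \eqref{eq:bounded} implies the two-sided Bernstein inequality for bounded, independent, identically distributed variables.
\end{observation}

\begin{proof}
Let $V=e^{i\theta}\mathds 1$ with $\theta$ uniform in $[0,2\pi)$. Every centered law on $[-B,B]$ is the law of $g(\theta)$ for some measurable $g$ with $|g|\le B$. The function $\K=g(\theta)$ is a kernel for $O=\widetilde O=0$, with $Q\le B$ and with $v$ the variance of that law. For $M=1$, solving \eqref{eq:bounded} for $\delta$ shows that the average exceeds $\epsilon$ in absolute value with probability at most $2\exp\!\big(-N\epsilon^2/(2v+2\epsilon B/3)\big)$.
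\end{proof}

\end{document}
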